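# The worst-case complexity of greedy Change-Point Analysis in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary segmentation fits a change-point model one cut at a time, and each cut is sought in a segment that the same noise has selected. We determine the cost of this selection for changes in the mean of independent Gaussian observations with known covariance and fixed dimension. As $N/k\to\infty$, the expected noise absorbed by $k$ greedy cuts in $N$ observations, maximized over all signals, is $(2+o(1))\,k\log\log(N/k)$. No restriction is placed on the depth of the tree or the spacing of the cuts. It follows that an iterated-logarithm information criterion satisfies an oracle inequality over the greedy models, and that an iterated-logarithm threshold controls the rate of false change points per state. In both cases the critical coefficient is exactly 2. For scalar monotone step signals the criterion attains the minimax rate, which unconstrained maximum-likelihood segmentation fails to attain however its number of states is chosen.

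## I. Introduction

The detection of transitions in a noisy signal goes back to Page [1]. One of the most widely used methods is binary segmentation [2], which is also the one-dimensional regression tree [3]. It cuts the data where the likelihood improves most and repeats this on the pieces. To decide how many cuts to keep by Akaike's principle [4], one needs the *complexity* of the fit: the amount by which its training error understates its prediction error.

Wiggins and LaMont [5] proposed that, with $N$ observations and $n$ states, a superfluous cut adds about $2\log\log(N/n)$ to the complexity, and a further $2\log n$ if the best cut is sought among all segments. Their calculation applies the Darling–Erdős theorem [6] to segments treated as fixed in advance, of equal length and free of signal. They left the exact description of the complexity open. The difficulty is that the segments depend on the noise. Some intervals carry $2\log N$ units of noise, and an exhaustive search finds them. A greedy search, steered by an unfavorable signal, might find them too.

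The general guarantees known to us avoid this question by bounding the noise on all intervals at once. This gives penalties of order $n\log(N/n)$ for exhaustive search [7, 8]. For greedy search it gives logarithmic penalties when a tree is grown and pruned on the same sample [9, 10], and at least logarithmic stopping thresholds [11, 12]. Iterated-logarithm penalties have been studied for boundedly many widely spaced changes [13], and justified for fits constrained to be monotone [14]. Clearly identifiable change points have bounded complexity [15].

The goal of this paper is to settle the worst case for Gaussian changes in mean. We prove that the sum of the local complexities of [5] is, to leading order, exactly the largest expected amount of noise that binary segmentation can absorb (Theorems 2 and 4). The upper bound holds for a broad class of adaptive searches. We then identify the critical penalty for prediction (Theorem 5), bound the false positives for every signal (Theorem 6), and prove minimax optimality for monotone step signals (Theorem 7).

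The proof shows that the outcome of the search is essentially decided by about $n\log(N/n)$ Haar coefficients of the noise. It draws on several earlier ideas:

- the convex description of selection events [16];
- reconstruction of an output from a few data values, as in sample compression [17];
- location of a Brownian maximum from few adaptive evaluations [18];
- strong barriers in potential theory [19];
- mixture likelihood ratios [20].

## II. Preliminaries

We observe
$$X_i=\mu_i+\varepsilon_i\in\mathbb R^d,\qquad 1\le i\le N,$$
where the $\varepsilon_i$ are independent standard Gaussian vectors and the signal $\mu$ is an arbitrary deterministic sequence. Put $S_t=\varepsilon_1+\dots+\varepsilon_t$ and $\|v\|^2=\sum_i|v_i|^2$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and, where these appear, on a tolerance $\delta$ and the penalty coefficients. Define
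$$\lambda(k)=k\log\log\frac{16N}{k},\quad \lambda(0)=0,\qquad \Gamma(n)=n\log\frac{16N}{n}.$$
On $[1,N]$ both functions increase, $\lambda(k)\ge k$, the ratio $\lambda(k)/k$ decreases, and $\Gamma$ is concave.

**The change-point model.** A set $\tau\subset\{1,\dots,N-1\}$ of $k$ cuts divides the indices into $n=k+1$ segments $(a,b]$. Let $P_\tau$ be the orthogonal projection that averages over each segment. The maximum-likelihood fit with these cuts is $P_\tau X$, and the noise it absorbs is $\|P_\tau\varepsilon\|^2$.

**Information and complexity.** The information of a fit $\hat\mu$ is $h(X|\hat\mu)=\frac12\|X-\hat\mu\|^2$, up to a constant. For data-dependent $\tau$ and an independent copy $X'$ of $X$, the complexity of $\hat\mu=P_\tau X$ is
$$\mathcal K=\mathbb E\{h(X'|\hat\mu)-h(X|\hat\mu)\}=\mathbb E\|P_\tau\varepsilon\|^2+\mathbb E\langle P_\tau\mu,\varepsilon\rangle. \tag{1}$$

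**Contrasts and gains.** The *contrast* with knots $a<t<b$ is the scalar unit vector
$$\psi_{a,t,b}=\sqrt{\tfrac{(t-a)(b-t)}{b-a}}\left(\frac{\mathbf 1_{(a,t]}}{t-a}-\frac{\mathbf 1_{(t,b]}}{b-t}\right).$$
Cutting $(a,b]$ at $t$ lowers the residual sum of squares by the *gain* $\hat G(a,t,b)=|\langle X,\psi_{a,t,b}\rangle|^2$. The noise enters through
$$\langle\varepsilon,\psi_{a,t,b}\rangle=\sqrt{\tfrac{b-a}{(t-a)(b-t)}}\Big(S_t-S_a-\tfrac{t-a}{b-a}(S_b-S_a)\Big).\tag{2}$$
If the cuts of $\tau$ are inserted in any order, the resulting contrasts $\psi_1,\dots,\psi_k$ are orthonormal, and
$$\|P_\tau\varepsilon\|^2=|S_N|^2/N+\sum_{j}|\langle\varepsilon,\psi_j\rangle|^2.\tag{3}$$

**Binary segmentation.** A *nested model* is a set obtained from $\emptyset$ by repeatedly choosing a segment and cutting it where its gain is largest. Ties go to the smallest index. Nested models are the prunings of one fully grown tree, so the union of two is nested. The *global algorithm* always takes the largest gain over all segments, and we write $\tau_k$ for its first $k$ cuts. The *local algorithm* visits the segments recursively and accepts the best cut of a segment if its gain exceeds a threshold.

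**Greedy scans.** A *greedy scan* consists of any fixed finite number of rounds. At the start of a round it knows $S_N$ and the record of the earlier rounds: whether a cut was accepted and, if so, its index $t$ and the value $S_t$. From these it measurably chooses

- a set $\mathcal D\subset\{1,\dots,N-1\}$ of indices not yet accepted,
- a convex score $f_t:\mathbb R^d\to\mathbb R$ for each $t\in\mathcal D$, and
- a threshold $\theta\in[-\infty,\infty)$.

If some $f_t(S_t)$ exceeds $\theta$, the smallest maximizer is accepted. Otherwise nothing is accepted. The output is the set $\hat\tau$ of accepted indices, and $\hat n=|\hat\tau|+1$.

By (2), the gain is convex in $S_t$. Thus, for each fixed $\mu$, both algorithms are greedy scans, with the signal absorbed into the scores. A scan can also append prescribed cuts by taking $\mathcal D$ to be a singleton and $\theta=-\infty$.

**Classical tools.** We use the following results; see [21] for the first two.

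- *Gaussian concentration.* An almost surely finite supremum of a separable centered Gaussian process with variances at most $v$ exceeds its mean by $y$ with probability at most $e^{-y^2/2v}$.
- *Harris's inequality.* A coordinatewise increasing and a coordinatewise decreasing square-integrable function of independent real variables have nonpositive covariance.
- *The law of the iterated logarithm*, in the form $\max_{t\le\ell}|S_t|/\sqrt t=O_P(\sqrt{\log\log\ell})$.
- *The Hardy–Littlewood inequality.* If $g^*_i$ is the largest average of $|g|$ over an interval containing $i$, then $\|g^*\|\le C\|g\|$.

## III. An information criterion for greedy segmentation

**The basic inequality.** All our upper bounds come from the following statement, which is proved in the appendices.

**Proposition 1.** *Let $\delta>0$ and $0<p\le\frac12$, and put $\bar p=p\log(1/p)$. For every greedy scan there is a random variable $Y\ge0$ such that, simultaneously for all $q$ and all orthonormal contrasts $\psi_1,\dots,\psi_q$ with knots in $\hat\tau\cup\{0,N\}$,*
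$$\sum_{j=1}^q|\langle\varepsilon,\psi_j\rangle|^2\le(2+\delta)\big[q\log(1/p)+Cq+Y\big].\tag{4}$$
*Moreover, for $x\ge0$,*
$$\mathbb EY\le C\bar p\,\mathbb E\,\Gamma(\hat n),\qquad \Pr\big[Y>C\bar p\,\Gamma(\hat n)+Cx\big]\le Ce^{-x}.\tag{5}$$

**The noise absorbed by a greedy search.**

**Theorem 2.** *Let $\delta>0$ and $x\ge0$. With probability at least $1-Ce^{-x}$, the output $\tau$ of a given greedy scan satisfies*
$$\|P_\tau\varepsilon\|^2\le(2+\delta)\lambda(|\tau|)+C(|\tau|+1+x).\tag{6}$$
*For every signal, with probability at least $1-Ce^{-x}$, inequality (6) holds simultaneously for all nested models.*

*Proof.* For $k\ge1$ put $\Lambda=\log(16N/k)$ and $p=1/(\Lambda\log\Lambda)$. Then $\bar p\,\Gamma(k+1)\le4k$ and $\log(1/p)\le(1+\delta)\log\Lambda+C$. Apply Proposition 1 with $x+k$ in place of $x$, on the event that the output has $k$ cuts, and sum the failure probabilities over $k$. The first term in (3) is $\chi^2_d$, so it is at most $C(1+x)$ with probability at least $1-e^{-x}$. After renaming $\delta$ we obtain (6).

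There are at most $4^k$ shapes of rooted binary tree with $k$ nodes. Each shape defines a scan that performs its splits in a fixed order and stops if asked to split a single observation. Every nested model with $k$ cuts is the output of one of these scans. Apply the first assertion to each with $x+2k$, and sum over shapes and $k$. ∎

**The noise available in a single state.** The lower bounds rest on the fact that a few cuts cannot remove all the large gains.

**Lemma 3.** *Let $0<\gamma<1$ and consider $\ell$ observations with constant mean. With probability tending to one as $\ell\to\infty$, every set of at most $(\log\ell)^{(1-\gamma)/2}$ cuts admits a further cut with gain at least $2\gamma\log\log\ell$.*

*Proof.* Choose $\gamma<\gamma'<(1+\gamma)/2$ and put $r=\lceil(\log\log\ell)^2\rceil$. Consider $t_i=r^{2i}$ for the $(\log\ell)^{1-o(1)}$ indices $i\ge1$ with $rt_i\le\ell$. The events
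$$|S_{t_i}-S_{t_{i-1}}|^2\ge2\gamma'(t_i-t_{i-1})\log\log\ell$$
are independent, and each has probability at least $(\log\ell)^{-\gamma'-o(1)}$. With probability tending to one, more than $(\log\ell)^{(1-\gamma)/2}$ of them occur.

The windows $(t_i/r,rt_i)$ are disjoint, so one of these events has an uncut window. Its point $t=t_i$ lies in a segment $(a,b]$ with $a\le t/r$ and $b\ge rt$. Put $A=\max_{s\le\ell}|S_s|/\sqrt s$. By (2), the square root of the gain at $t$ is at least
$$t^{-1/2}\Big(|S_t-S_{t_{i-1}}|-|S_{t_{i-1}}|-|S_a|-\tfrac tb|S_b|\Big)\ge t^{-1/2}|S_t-S_{t_{i-1}}|-3A/\sqrt r.$$
Since $A/\sqrt r\to0$ in probability and $t_{i-1}/t_i\to0$, the lemma follows. ∎

**The worst-case complexity.** Write $\mathcal K_\mu(k)$ for the complexity of the global algorithm with $k$ cuts, and $\Delta_\mu(k)=\mathbb E\|\mu-P_{\tau_k}\mu\|^2$ for its approximation error.

**Theorem 4.** *For every signal and $1\le k<N$,*
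$$\big|\mathcal K_\mu(k)-\mathbb E\|P_{\tau_k}\varepsilon\|^2\big|\le C\sqrt{\Delta_\mu(k)\lambda(k)}.\tag{7}$$
*As $N/k\to\infty$, with $k$ bounded or not,*
$$\sup_\mu\mathbb E\|P_{\tau_k}\varepsilon\|^2\ \sim\sup_{\mu:\ \Delta_\mu(k)\le k}\mathcal K_\mu(k)\ \sim\ 2k\log\log\frac Nk.\tag{8}$$

*Proof.* Let $\sigma$ be a deterministic set of $k$ cuts minimizing $\|\mu-P_\sigma\mu\|$. Then $\mathbb E\langle P_\sigma\mu,\varepsilon\rangle=0$ and
$$|\langle P_{\tau_k}\mu-P_\sigma\mu,\varepsilon\rangle|\le2\|\mu-P_{\tau_k}\mu\|\,\|P_{\tau_k\cup\sigma}\varepsilon\|.$$
The set $\tau_k\cup\sigma$ is the output of a scan. So (1), Cauchy–Schwarz and Theorem 2 give (7) and both upper bounds in (8).

For the lower bounds fix $\gamma<1$ and an integer $q\ge2$. Divide the indices into $m=\lceil2k/q\rceil\le k$ pieces of length at least $\lfloor N/k\rfloor$. Let $\mu^0$ be constant on each piece and jump between pieces.

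For the noiseless data $\mu^0$, a positive maximal gain on a segment $(a,b]$ is attained only at jumps (compare [22]). Indeed, the root gain at $t$ is $|L(t)|/\sqrt{(t-a)(b-t)}$, where $L$ is affine between jumps and vanishes at $a$ and $b$. If a non-jump $t$ were a maximizer, the identity $2L(t)=L(t-1)+L(t+1)$ would contradict strict concavity of the denominator.

There are finitely many partitions. Hence, for $\mu=A\mu^0$, the first $m-1$ cuts are exactly the jumps whenever $\|\varepsilon\|/A$ is below some positive number independent of $A$. By the Gaussian tail bound we can choose $A$ so large that this has probability at least $1-1/N$ and $\Delta_\mu(k)\le1$.

By Markov's inequality, with probability tending to one at least $m/2$ pieces satisfy the conclusion of Lemma 3. Before any of the first $k$ steps, fewer than $k/q\le m/2$ pieces contain more than $q$ cuts. Thus each of the steps $m,\dots,k$ has gain at least $2\gamma\log\log\lfloor N/k\rfloor$. These gains contain no signal, so (3) gives
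$$\mathbb E\|P_{\tau_k}\varepsilon\|^2\ge(1-o(1))(1-2/q)\,2\gamma\,k\log\log(N/k).$$
Let $q\to\infty$ and $\gamma\to1$, and use (7). ∎

Some restriction on $\Delta_\mu$ is needed, because the complexity of a badly fitting nonconvex model can be arbitrarily large [23]. For example, with $\mu=(-A,0,A)$ and one cut, the second term of (1) grows linearly in $A$.

**Comparison with the nesting complexities.** The leading local terms of [5] sum to $2\lambda(k)+O(k)$, in agreement with (8). Theorem 4 concerns the global algorithm, however. The extra global terms $2\log n$ would sum to about $2k\log k$, which is too large once $\log k\gg\log\log N$, even for $\mu=0$. The advantage of choosing among $n$ segments cannot be collected at every step.

**The critical penalty.** Let $\mathcal T$ be any nonempty, possibly data-dependent, family of nested models, such as the global path or all prunings. Let $\tilde\tau$ minimize over $\mathcal T$ the criterion
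$$\mathrm{IC}(\tau)=h(X|P_\tau X)+\tfrac12\,\mathrm{pen}(|\tau|),\qquad \mathrm{pen}(k)=\beta\lambda(k)+\beta_0k,\tag{9}$$
and put $\tilde\mu=P_{\tilde\tau}X$. To leading order, the local acceptance rule of [5] corresponds to $\beta=4$.

**Theorem 5.** *(a) Let $\beta>2$ and let $\beta_0$ be sufficiently large in terms of $\beta$ and $d$. Then for every $N$ and every signal,*
$$\mathbb E\|\tilde\mu-\mu\|^2\le C\,\mathbb E\min_{\tau\in\mathcal T}\big\{\|\mu-P_\tau\mu\|^2+\lambda(|\tau|)+1\big\}.\tag{10}$$
*(b) Let $0\le\beta<2$, $\beta_0\ge0$ and $\mu=0$, and let $\mathcal T$ contain the global path. Then $\|\tilde\mu\|^2\ge(\log N)^c$ with probability tending to one, so (10) fails.*

*Proof.* (a) Work on the simultaneous event of Theorem 2. For $\tau\in\mathcal T$ put $a=\|\tilde\mu-\mu\|$, $b=\|P_\tau\mu-\mu\|$ and $w=\|P_{\tau\cup\tilde\tau}\varepsilon\|$. Minimality of $\tilde\tau$ and the inequality $\|X-P_\tau X\|\le\|X-P_\tau\mu\|$ give
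$$a^2\le b^2+2\langle\varepsilon,\tilde\mu-P_\tau\mu\rangle+\mathrm{pen}(|\tau|)-\mathrm{pen}(|\tilde\tau|).$$
The inner product is at most $w(a+b)$. Hence, for $\eta>0$,
$$\tfrac{\eta}{1+\eta}a^2\le(1+\tfrac1\eta)b^2+(1+2\eta)w^2+\mathrm{pen}(|\tau|)-\mathrm{pen}(|\tilde\tau|).$$
Since $\tau\cup\tilde\tau$ is nested and $\lambda(k)/k$ decreases,
$$w^2\le(2+\delta)\{\lambda(|\tau|)+\lambda(|\tilde\tau|)\}+C(|\tau|+|\tilde\tau|+1+x).$$
Choose $\eta,\delta$ with $(1+2\eta)(2+\delta)\le\beta$. If $\beta_0\ge(1+2\eta)C$, the terms involving $|\tilde\tau|$ are absorbed by its penalty. Minimize over $\tau$ and integrate the tail in $x$.

(b) Choose $\beta/2<\gamma<1$ and $q=\lfloor(\log N)^{(1-\gamma)/2}\rfloor$. By Lemma 3, with probability tending to one,
$$\|\tilde\mu\|^2\ge\|P_{\tau_q}\varepsilon\|^2-\mathrm{pen}(q)\ge q\,(2\gamma-\beta-o(1))\log\log N.\qquad∎$$

## IV. The frequentist interpretation

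Each step of binary segmentation is a likelihood-ratio test, and false positives accumulate when the test is iterated [24]. The rate per segment in [5] is computed as if the segments were prespecified. We can bound it for the segments actually selected. Call an accepted cut *false* if $\mu$ is constant on the segment it splits.

**Theorem 6.** *Run either algorithm, accepting a cut only if its gain exceeds a threshold. The thresholds may depend on the record of earlier rounds, but are all at least a fixed $u>0$. For every signal and $\delta>0$, the number $V$ of false cuts satisfies*
$$\frac{\mathbb EV}{\mathbb E\hat n}\le C\,e^{-u/(2+\delta)}\log\frac{16N}{\mathbb E\hat n}.\tag{11}$$

*Proof.* The contrasts of the false cuts are orthonormal, and each has $|\langle\varepsilon,\psi\rangle|^2>u$. With $C$ as in (4), define $p$ by $\log(1/p)=u/(2+\delta)-C-1$. If $p>\frac12$, then $u$ is bounded and (11) follows from $V\le\hat n$. Otherwise (4) gives $V\le Y$, and (5) gives $\mathbb EV\le Cu\,e^{-u/(2+\delta)}\,\mathbb E\,\Gamma(\hat n)$. Use concavity of $\Gamma$, and start from $\delta/2$ to absorb the factor $u$. ∎

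For the constant threshold $u=\beta\log\log N$ with $\beta>2$, the ratio in (11) is at most $(\log N)^{1-\beta/2+o(1)}$, uniformly over signals. No assumption is made that the true changes are found or well located. For $\beta<2$ and $\mu=0$, Lemma 3 shows that $V=\hat n-1\to\infty$ in probability, so the ratio tends to one. Testing and prediction therefore have the same critical coefficient.

## V. Applications

Idealized bleaching curves and forward-stepping motor traces are monotone step signals. Let $d=1$, and let $\Theta_k$ be the set of monotone signals with at most $k$ jumps, where $1\le k<N$. Gao, Han and Zhang [14] proved that every estimator has risk at least $c\lambda(k)$ somewhere on $\Theta_k$, and they attained this rate by least squares under a monotonicity constraint. Binary segmentation attains it without knowing $k$ or that the signal is monotone.

**Theorem 7.** *(a) Let $d=1$, let the penalty be as in Theorem 5(a), and let $\mathcal T$ contain the global path. Then*
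$$\sup_{\mu\in\Theta_k}\mathbb E\|\tilde\mu-\mu\|^2\le Ck\log\log(16N/k)\qquad(1\le k<N).$$
*(b) Let $\hat\mu^{\rm ML}_n$ be the unconstrained maximum-likelihood fit with $n$ states. There are signals in $\Theta_2$ for which $\min_n\|\hat\mu_n^{\rm ML}-\mu\|^2\ge c\log N$ with probability tending to one.*

*Proof.* (a) If $5k\ge N$, use the saturated model in (10). Otherwise let $\sigma$ be the set of jumps and put $g=P_{\tau_{5k}\cup\sigma}\varepsilon$. By Theorem 2, $\mathbb E\|g\|^2\le C\lambda(k)$. It suffices to find $j\le5k$ with $\|\mu-P_{\tau_j}\mu\|^2\le C\|g\|^2$. Every contrast below has the same inner product with $\varepsilon$ as with $g$. Write $G(a,t,b)=\langle\mu,\psi_{a,t,b}\rangle^2$.

Consider the first $5k$ splits $(a,t,b)$. If $(a,b)$ contains no jump, then $G=0$. At most $2k$ splits occur at a jump or separate two jumps of the segment. Each remaining split is a *left trim at $s$*, meaning $t<s=\min(\sigma\cap(a,b))$, or symmetrically a right trim.

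Fix $s$ and list its left trims $(a_i,t_i,b_i)$ in order, so that $a_{i+1}\ge t_i$ and $b_{i+1}\le b_i$. Making the cuts $t$ and $s$ in either order gives
$$\hat G(a,t,b)+\hat G(t,s,b)=\hat G(a,s,b)+\hat G(a,t,s).\tag{12}$$
The same identity holds for $G$, with last term zero. Monotonicity of $\mu$ gives $G(a_{i+1},s,b_{i+1})\le G(t_i,s,b_i)$, because shrinking the two sides reduces both their lengths and the difference of their means. Telescoping yields
$$\sum_{i\ge2}G(a_i,t_i,b_i)\le G(t_1,s,b_1).$$
The algorithm preferred $t_1$ to $s$, so (12) gives $\hat G(t_1,s,b_1)\le\hat G(a_1,t_1,s)$. Therefore
$$G(t_1,s,b_1)\le2\langle g,\psi_{a_1,t_1,s}\rangle^2+2\langle g,\psi_{t_1,s,b_1}\rangle^2.$$

The intervals $(a_1,s]$ are disjoint as $s$ varies, so the first terms sum to at most $2\|g\|^2$. For the second terms put $\ell=\min(s-t_1,b_1-s)$. For $i\in(s-\ell,s]$, the means of $|g|$ over $(t_1,s]$ and $(s,b_1]$ are at most $g_i^*$ and $2g_i^*$. Hence
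$$\langle g,\psi_{t_1,s,b_1}\rangle^2\le9\sum_{i\in(s-\ell,s]}(g_i^*)^2,$$
and these terms sum to at most $C\|g\|^2$. Right trims are treated in the same way.

Discard the splits at or separating jumps, and the first left and right trim at each jump. At least $k$ splits remain, and their signal gains sum to at most $C\|g\|^2$. By orthonormality their observed gains obey a bound of the same form, so one has $\hat G\le u:=C\|g\|^2/k$. Let $\tau_j$ be the model just before this split. Every possible further cut of $\tau_j$ has gain at most $u$.

Write $r=\mu-P_{\tau_j}\mu=\sum_{s\in\sigma\setminus\tau_j}\alpha_s\psi_s$, where $\psi_s$ splits the current segment at $s$. The $\alpha_s$ have a common sign and $\langle\psi_s,\psi_{s'}\rangle\ge0$, so $\sum\alpha_s^2\le\|r\|^2$. Thus
$$\|r\|^2=\langle r,X\rangle-\langle r,g\rangle\le(\sqrt{ku}+\|g\|)\,\|r\|,$$
which gives $\|r\|\le C\|g\|$.

(b) Let $\mu$ take the values $-a,0,a$ on three nearly equal pieces, with $\|\mu\|^2=\frac12\log N$. A fit with at most one cut is constant on one half of the data, so its loss is at least $c\log N$. For $n\ge3$ a partition can isolate any observation, so
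$$\|\hat\mu_n^{\rm ML}\|^2\ge\max_iX_i^2=(2+o_P(1))\log N.$$
The triangle inequality completes the proof. ∎

## VI. Discussion

For Gaussian changes in mean, the local complexity of [5] is the exact worst-case noise absorbed by greedy segmentation, to leading order. By (8), it is also the worst-case complexity when the approximation error is at most one unit per cut. An exhaustive search with $k\ge2$ cuts absorbs order $k\log(N/k)$ instead, and Theorem 7 shows that this difference can make the greedy fit the better estimator. The oracle in (10) ranges only over nested models, which may need many cuts to isolate a short state. There is thus no conflict with the minimax rate $k\log(eN/k)$ for unrestricted signals with $k\ge2$ jumps [14].

We have not determined the complexity signal by signal, nor the term $d\log\log\log(N/n)$ proposed in [5]. Our constants, including $\beta_0$, are not calibrated for numerical use. Non-Gaussian and dependent state models remain open.

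## Appendix A. Near contacts with a convex tube

Let $L\ge2$ be a power of two. A *block* is a closed dyadic subinterval $I$ of $[0,L]$ with length $|I|\ge2$. Blocks form a binary tree under inclusion.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $K_1,\dots,K_L$ be deterministic convex sets. Call $I$ a *contact* if there are an integer $t\ge1$ in $I$ and a point $y$ in the convex hull of $W(I)$ with $\operatorname{dist}(y,K_t^c)\le2\sqrt{|I|}$. Let $Q$ be the number of contacts.

**Lemma 8.** *For every integer $q\ge8\log_2L$,*
$$\Pr[\,W_t\in K_t\text{ for }t=1,\dots,L,\ \ Q\ge q\,]\le Ce^{-cq}.$$

*Proof.* We may assume that all $K_t$ are nonempty.

**Many contacts have bounded oscillation.** Let $I^*$ be the union of $I$ and the two preceding intervals of the same length, intersected with $[0,L]$. Put $\omega_I=\operatorname{diam}W(I^*)/\sqrt{|I|}$. For a fixed set of $q$ blocks, $\sum\omega_I$ has mean at most $Cq$. It is a supremum of centered Gaussian variables with variances at most
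$$\int\Big(\sum_I|I|^{-1/2}\mathbf 1_{I^*}\Big)^2\le C\int\sum_I|I|^{-1}\mathbf 1_{I^*}\le Cq.$$
The first inequality holds because almost every point lies in at most three $I^*$ of each scale, so the sum is comparable to its largest term. By Gaussian concentration there is a constant $A$ with $\Pr[\sum\omega_I>Aq/2]\le e^{-3q}$.

There are at most $4^q$ rooted subtrees of size $q$. Outside an event of probability $e^{-q}$, each therefore has at least $q/2$ blocks with $\omega_I\le A$. Contacts are closed under taking ancestors, and at most $2\log_2L$ blocks have a truncated $I^*$. Thus, outside that event, $Q\ge q$ implies that at least $q/4$ contacts have $\omega_I\le A$ and $|I^*|=3|I|$.

For each of these contacts there are $t\in I$ and $z\notin\overline K_t$ with
$$|z-W_s|\le(A+3)\sqrt{|I|}\qquad(s\in I^*).\tag{13}$$
By separation, one of the $2^d$ closed orthants with vertex $z$ misses $\overline K_t$. Some orientation serves at least $2^{-d-2}q$ contacts. By a union bound and reflection, it suffices to treat the positive orientation.

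**A survival martingale.** Define
$$F_t=\{z:(z+[0,\infty)^d)\cap\overline K_t=\emptyset\},\qquad \mathcal E=\{W_t\notin F_t\text{ for }t=1,\dots,L\}.$$
Each $F_t$ is a coordinatewise increasing set, and staying in the sets $K_t$ implies $\mathcal E$. Let $w(s,x)$ be the probability, given $W_s=x$, of avoiding $F_t$ at all integers $t>s$. Between integer times, $w$ is positive and smooth and solves the backward heat equation. Put $b_s=\nabla\log w(s,W_s)$.

The continuous martingale $Z_s=\Pr[\mathcal E\mid W_r,\ r\le s]$ satisfies $dZ_s=Z_s\,b_s\cdot dW_s$ while it is positive. By Itô's formula, $Z_s^{1/2}\exp(\frac18\int_0^s|b_r|^2dr)$ is a nonnegative local martingale until $Z$ vanishes. Stop when $Z\le\eta$, let $\eta\downarrow0$ and use Fatou's lemma. On $\mathcal E$, the martingale $Z$ almost surely stays positive and ends at 1. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\tfrac18\int_0^L|b_s|^2ds\Big)\Big]\le1.\tag{14}$$

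**A nearby obstacle forces a drift.** Put $A'=A+3$. We claim that, for noninteger $s$ and integer $t>s$,
$$z\in F_t,\quad|z-x|\le A'\sqrt{t-s}\quad\Longrightarrow\quad|\nabla\log w(s,x)|\ge c/\sqrt{t-s}.\tag{15}$$
Start the motion from $x$ at time $s$, and put $\zeta=(W_t-x)/\sqrt{t-s}$. At time $r\ge s$, the path is the sum of $\sqrt{t-s}\,\min(1,\frac{r-s}{t-s})\,\zeta$ and a process independent of $\zeta$. So the conditional survival probability $\phi(\zeta)$ is coordinatewise decreasing. It vanishes when all $\zeta_i\ge A'$.

Put $H(\zeta)=\min_i(\zeta_i-A')_+$. Then $H\phi=0$, and $\sum_i\zeta_i-H$ is coordinatewise increasing. Harris's inequality gives
$$\mathbb E\Big[\phi\sum_i\zeta_i\Big]=\mathbb E\Big[\phi\Big(\sum_i\zeta_i-H\Big)\Big]\le-\mathbb EH\cdot w(s,x).$$
Let $e=(1,\dots,1)$. Lowering the whole path helps survival at least as much as lowering it gradually, so for $\eta\ge0$,
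$$w(s,x-\eta e)\ge\mathbb E\,\phi\big(\zeta-\eta e/\sqrt{t-s}\big),$$
with equality at $\eta=0$. Differentiating there, through the Gaussian density on the right, gives
$$-e\cdot\nabla w(s,x)\ge\mathbb EH\cdot w(s,x)/\sqrt{t-s}.$$
Since $\mathbb EH>0$, this proves (15).

**Summing over scales.** Let $I^\flat$ be the first third of $I^*$. For $s\in I^\flat$ and $t\in I$ we have $|I|\le t-s\le3|I|$. By (13) and (15), $|b_s|^2\ge c/|I|$ almost everywhere on $I^\flat$, for each of our contacts. The intervals $I^\flat$ of one scale have disjoint interiors, so almost everywhere
$$|b_s|^2\ge c\max_I\frac{\mathbf 1_{I^\flat}(s)}{|I|}\ge\frac c2\sum_I\frac{\mathbf 1_{I^\flat}(s)}{|I|}.$$
Hence $\int|b_s|^2ds\ge cq$. Markov's inequality and (14) finish the proof. ∎

## Appendix B. The blocks that decide a scan

Fix a greedy scan. Let $L$ be the power of two with $N<L\le2N$, and extend the noise independently to length $L$. For a set of cuts $\tau$, write $\bar\tau=\tau\cup\{0,N,L\}$.

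**Lemma 9.** *For each fixed $\tau$ there are an event $\mathcal G_\tau$ and convex sets $K_1,\dots,K_L$, all determined by $(S_t)_{t\in\bar\tau}$, such that*
$$\{\hat\tau=\tau\}=\mathcal G_\tau\cap\{S_t\in K_t\text{ for all }t\}.$$

*Proof.* Run the scan with each candidate set $\mathcal D$ replaced by $\mathcal D\cap\tau$. This uses only $(S_t)_{t\in\bar\tau}$. Let $\mathcal G_\tau$ be the event that this restricted run outputs $\tau$.

For $t\notin\tau$, define $K_t$ by imposing a condition on $y$ for each round of the restricted run with $t\in\mathcal D$. If nothing was accepted, require $f_t(y)\le\theta$. If $t'$ was accepted, require $f_t(y)\le f_{t'}(S_{t'})$, strictly when $t<t'$. For $t\in\tau$ put $K_t=\mathbb R^d$. These sets are convex.

By induction on rounds, the two runs coincide exactly when all $S_t\in K_t$. They also coincide whenever the full run outputs $\tau$. This proves the identity. ∎

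**The critical tree.** Let $M>0$ be such that $M^2\ge2$ is a power of two. For a block $I$, let $S^I$ be the linear interpolation of $S$ between its endpoints. Let $T_\tau$ be the set of blocks whose interiors meet $\bar\tau$. It contains the root and is closed under ancestors. Call $I$ *critical* if $I\in T_\tau$, or if some interior integer $t$ has
$$\operatorname{dist}(S^I_t,K_t^c)\le M\sqrt{|I|}.\tag{16}$$
Let $R_\tau\supseteq T_\tau$ consist of the critical blocks all of whose ancestors are critical, and put $\hat R=R_{\hat\tau}$.

**Lemma 10.** *For $x\ge0$,* $\ \Pr[\,|\hat R|>CM^2(\Gamma(\hat n)+x)\,]\le Ce^{-x}$.

*Proof.* Fix $\tau$ with $n$ states. The tree $T_\tau$ has at most $\min(2^j,n)$ blocks at depth $j$, so $|T_\tau|\le C\Gamma(n)$.

Embed $S$ in a Brownian motion. Let $\bar S$ be its piecewise linear interpolation on $\bar\tau$, and let $\bar S'$ be a copy of $\bar S$ independent of $S$. Then $W=S-\bar S+\bar S'$ is a Brownian motion independent of $\bar S$.

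Let $\mathcal P=\{\sup|\bar S'|\le1\}$. A Gaussian step of variance $\ell\ge1$ from any point of the closed unit ball $\mathbb B$ lands in $\mathbb B$ with probability at least $c\ell^{-d/2}$. Apply this to the $n+1$ intervals of $\bar\tau$. The arithmetic–geometric mean inequality gives $\Pr[\mathcal P]\ge e^{-C\Gamma(n)}$.

The convex sets $K'_t=K_t-\bar S_t+\mathbb B$ are determined by $\bar S$. On $\mathcal P\cap\{\hat\tau=\tau\}$ we have $W_t\in K'_t$ for all $t$. If $I\in R_\tau\setminus T_\tau$, then $\bar S$ and $\bar S'$ are linear on $I$. For the integer $t$ in (16), it follows on the same event that
$$\operatorname{dist}(W_t^I,(K'_t)^c)\le M\sqrt{|I|}+2\le2M\sqrt{|I|}.$$
Here we used that, by separation, adding $\mathbb B$ to a convex set increases distances to its complement by at most one.

The ancestor of $I$ of length $M^2|I|$, if it exists, is therefore a contact for $W$ and $(K'_t)$. Each contact arises from at most $M^2$ blocks, and fewer than $M^2$ blocks lack such an ancestor. Thus $|R_\tau|\le C\Gamma(n)+M^2(Q+1)$.

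Apply Lemma 8 conditionally on $\bar S$. Since $\mathcal P$ is independent of $S$, we obtain for $q\ge8\log_2L$
$$\Pr\big[\hat\tau=\tau,\ |R_\tau|>C\Gamma(n)+M^2(q+1)\big]\le Ce^{C\Gamma(n)-cq}.$$
There are at most $\binom Nn\le e^{\Gamma(n)}$ sets $\tau$ with $n$ states, and $\Gamma(n)\ge\max(n,\log16N)$. Take $q=\lceil C'(\Gamma(n)+x)\rceil$ with $C'$ large, and sum over $\tau$ and $n$. ∎

## Appendix C. Proof of the basic inequality

**Haar coordinates.** For a block $I=[a,b]$ put $h_I=\psi_{a,(a+b)/2,b}$ and $\xi_I=\langle\varepsilon,h_I\rangle$. Together with $\xi_0=S_L/\sqrt L$, these are independent standard Gaussian vectors. For an integer $t\in I$,
$$S_t-S_t^I=\sum_{J\subseteq I}a_J(t)\,\xi_J,\qquad0\le a_J(t)\le\tfrac12\sqrt{|J|},\tag{17}$$
where the deterministic weight $a_J(t)$ vanishes unless $t$ is interior to $J$.

**Patches.** Fix an integer $m\ge1$. The *patch* of a block $B$ is the set of blocks $I$ with
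$$2^{-m}\le|I|/|B|\le2^m,\qquad\operatorname{dist}(I,B)\le2^m|B|.$$
There is $D=D(m)$ such that each patch has at most $D$ blocks and each block lies in at most $D$ patches. Every block lies in its own patch.

Every contrast $\psi$ has a patch with
$$\sum_{I\text{ outside the patch}}|\langle\psi,h_I\rangle|\le\eta:=C_12^{-m/2},\tag{18}$$
where $C_1$ is absolute. To see this, let $\ell\le\ell'$ be the lengths of its two sides, and choose $B$ containing its middle knot with $\ell<|B|\le2\ell$. A nonzero coefficient requires a knot interior to $I$, so there are at most three at each scale. Since $\|\psi\|_\infty\le\ell^{-1/2}$ and $\|\psi\|_1\le2\sqrt\ell$,
$$|\langle\psi,h_I\rangle|\le\min\big(\sqrt{|I|/\ell},\,2\sqrt{\ell/|I|}\big).$$
The scales outside the patch thus contribute $O(2^{-m/2})$.

Now suppose that a block of a permitted scale has nonzero coefficient but is too far from $B$. It misses the shorter side, and $\ell'>2^m|B|$. On this block $|\psi|\le\sqrt\ell/\ell'$, so its coefficient is at most $2^{-m}\sqrt{|I|/|B|}$. These terms also sum to $O(2^{-m/2})$, proving (18).

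Choose $m$ and $\nu>1$, depending only on $\delta$, so that
$$(1+\eta)^2\alpha\le2+\delta,\qquad\alpha:=2\nu/(\nu-1).$$

**A change of measure.** Activate the patch of each block independently with probability $p$. Given the activation pattern $\omega$, call a block *inflated* if it lies in an active patch. Let $\Pr_\omega$ be the law under which the Haar coordinates are independent centered Gaussians, with covariance $\nu I_d$ at inflated blocks and $I_d$ elsewhere. The density ratio at an inflated block is
$$\rho(z)=\nu^{-d/2}e^{|z|^2/\alpha}.$$

Call $I$ *calm* if $|S_t-S_t^I|\le M\sqrt{|I|}$ at all its integers. By (17), this holds if, for each $r\ge0$, all coefficients $r$ generations below $I$ have norm at most $2^{r/4}M/4$. Under every $\Pr_\omega$, the failure probability is therefore at most
$$\sum_{r\ge0}2^{r+1}d\exp\Big(-\frac{2^{r/2}M^2}{32d\nu}\Big)\le Ce^{-cM^2}.$$
Let $M^2\ge2$ be the smallest power of two making this at most $p$. Then $M^2\le C\log(1/p)$. Use this $M$ to define the critical tree.

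Fix $\tau$ and a rooted tree $R\supseteq T_\tau$. Its *frontier* consists of the maximal blocks outside $R$, of which there are at most $|R|+1$. The coordinates $\xi_0$ and $(\xi_I)_{I\in R}$ determine $S_t$ at every integer not interior to a frontier block. In particular they determine $\mathcal G_\tau$, the sets $K_t$, and whether $R_\tau=R$.

Let $E_{\tau,R}=\{\hat\tau=\tau,\ \hat R=R\}$. Let $H_{\tau,R}$ be the event that $\mathcal G_\tau$ holds, that $R_\tau=R$, and that $S_t\in K_t$ at every integer not interior to a frontier block. It depends only on the coordinates just listed. On this event no frontier block is critical, so Lemma 9 and (16) give
$$H_{\tau,R}\cap\{\text{all frontier blocks are calm}\}\ \subseteq\ E_{\tau,R}\ \subseteq\ H_{\tau,R}.$$
Calmness of a frontier block depends only on the coordinates inside it. By independence,
$$\Pr\nolimits_\omega[E_{\tau,R}]\ge(1-p)^{|R|+1}\Pr\nolimits_\omega[H_{\tau,R}]\ge(1-p)^{|R|+1}\,\mathbb E\Big[\mathbf 1_{E_{\tau,R}}\prod_{I\in R\text{ inflated}}\rho(\xi_I)\Big].$$
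Let $\mathcal L_R$ be the average over $\omega$ of the last product. The events $E_{\tau,R}$ partition the sample space. Summing over them and averaging over $\omega$ yields
$$\mathbb E\big[(1-p)^{|\hat R|+1}\mathcal L_{\hat R}\big]\le1.$$

Define $Y=\log\mathcal L_{\hat R}-D|\hat R|\log(1-p)$. Since $|\hat R|\ge1$ and $\log(1-p)\ge-2p$, we have $\mathbb E\exp(Y-Cp|\hat R|)\le1$. Jensen's and Markov's inequalities give
$$\mathbb EY\le Cp\,\mathbb E|\hat R|,\qquad\Pr[Y>Cp|\hat R|+x]\le e^{-x}.$$
Together with Lemma 10 and $pM^2\le C\bar p\le C$, this proves (5).

**From patches to contrasts.** Take any family of at most $q$ patches, and let $U$ be the part of their union in $\hat R$. With probability at least $p^q(1-p)^{D|\hat R|}$ over $\omega$, these patches are active and all other patches meeting $\hat R$ are inactive. Retaining only those patterns in $\mathcal L_{\hat R}$ gives
$$\sum_{I\in U}|\xi_I|^2\le\kappa q+\alpha Y,\qquad\kappa:=\alpha\Big(\log\frac1p+\frac{Dd}2\log\nu\Big).$$
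The empty family shows that $Y\ge0$. Now add to the family the patch of every $I\in\hat R\setminus U$ with $|\xi_I|^2>\kappa$. Applying the same inequality to the enlarged family gives
$$\sum_{I\in U}|\xi_I|^2+\sum_{I\in\hat R\setminus U}(|\xi_I|^2-\kappa)_+\le\kappa q+\alpha Y.\tag{19}$$

Let $\psi_1,\dots,\psi_q$ be as in Proposition 1, and use their patches from (18). For $z_j\in\mathbb R^d$ with $\sum|z_j|^2=1$, put $v=\sum_jz_j\psi_j$. This is a unit vector with mean zero. Its Haar coefficients $v_I$ are supported on $T_{\hat\tau}\subseteq\hat R$, and
$$\sum_{I\notin U}|v_I|\le\eta\sum_j|z_j|\le\eta\sqrt q.$$
Outside $U$ use $|\xi_I|\le\sqrt\kappa+\sqrt{(|\xi_I|^2-\kappa)_+}$. Cauchy–Schwarz and (19) give
$$\langle v,\varepsilon\rangle\le\sqrt{\kappa q+\alpha Y}+\eta\sqrt{\kappa q}\le(1+\eta)\sqrt{\kappa q+\alpha Y}.$$
Taking the supremum over the $z_j$ and squaring proves (4), because $(1+\eta)^2\alpha\le2+\delta$. ∎
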